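# Stop at the Return: Sharp Causal Effect Bounds for Any Number of Candidates from Dependent Replays

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic algorithm shows each user one of several candidate treatments, and a candidate that is never selected hides both its feature and its outcome. Recent work bounds the conditional treatment-averaged causal effect (C-TACE) in this setting. That bound covers two candidates, one feature comparison and independent replays, and it is shown to be sharp with infinitely many replays. We derive the sharp bound for any number $K$ of candidates, any binary feature comparison and any stationary replay stream. We then give a stopping rule, based on return times, that needs no propensities. For two candidates it identifies the sharp infinite-replay interval exactly, with at most three replays per unit on average. For $K$ candidates it uses at most $K(K+1)/2$, and no nonrandomized feature-based rule that is as informative has a smaller worst-case cost. With an arbitrarily small extra budget, we obtain confidence intervals that are valid at every sample size and converge to the sharp interval, without trimming, smoothing or tail conditions.

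## 1 Introduction

Recommenders and language models choose what a user sees from a short list of candidates. An analyst may ask whether users who saw a longer video than an available alternative were better off for it. Athey et al. (2026) formalize such questions through the C-TACE, and identify it from logged alternatives and their relative probabilities, or from replays of the algorithm. Identification fails when some candidate has selection probability zero. Its outcome is then missing, and so is the feature that decides whether the user belongs to the target population.

The closest work, Anonymous (2026), handles this failure by partial identification. Its Theorem 1 gives an interval whose endpoints are roots of two decreasing functions. The interval is sharp with known propensities, infinitely many replays, no trimming and a feature-support condition. With a fixed number of replays that paper obtains an outer interval, and its confidence intervals target a further smoothed enlargement.

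Three obstacles remain. First, short lists usually have more than two entries, and the direct extension of the two-candidate bound is not sharp. Second, caches, rotation and pacing make successive calls dependent, and the fixed-count bound can then exclude the true effect. Third, replays are costly, and a fixed count spends many of them on units that will never show anything new.

We address all three. Our contributions are as follows.

- **Sharp bound.** Theorem 1 gives the identified set for every $K$, every binary comparison and every feature space, assuming only stationary replay. It contains the earlier sharp interval as a special case. The direct extension can be wider by a factor $(K+1)/3$.
- **Exact recovery at bounded cost.** Theorem 2 recovers the two-candidate sharp interval with $3-2\rho$ expected replays per unit, where $\rho$ is the share of deterministic units. Theorem 4 gives finite-sample intervals that converge to the sharp set for every $K$.
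- **Optimal replay count.** Theorem 5 shows that the cost $K(K+1)/2$ of our rule is the exact worst-case optimum among nonrandomized feature-based rules.

Section 2 sets up the model. Sections 3 and 4 treat identification and inference, Section 5 treats replay cost, and Section 6 gives examples. Related work and all proofs are in the appendix.

## 2 Causal Framework and Data Mechanism

### 2.1 Basic setting and target effect

Units are independent and identically distributed, and we omit the unit index when possible. A unit has covariates $X$ and $K\ge2$ candidates, where $K$ is known. Candidate $b$ has a feature $v_b$ in a known standard Borel space $\mathcal V$ and a potential outcome $y_b\in[0,1]$. The pre-assignment state is $\mathcal G=(X,(v_b,y_b)_{b\le K})$. The live call selects candidate $W_0$. The analyst sees $V_0=v_{W_0}$ and $Y=y_{W_0}$, but not $\mathcal G$.

Fix a Borel comparison $h:\mathcal V^2\to\{0,1\}$ with $h(v,v)=0$. We take the non-realized treatment to be uniform among the other $K-1$ candidates. The C-TACE is then

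$$\tau=\frac{\mathbb E\sum_b h(V_0,v_b)(Y-y_b)}{\mathbb E\sum_b h(V_0,v_b)},\tag{1}$$

and the denominator is assumed positive. Anonymous (2026) studies $K=2$ with $h(v,v')=\mathbf 1(v>v')$.

### 2.2 Stationary assignment and replay

Replay $j\ge1$ selects candidate $W_j$ and returns $V_j=v_{W_j}$ without an outcome. Write $\mathbf V=(V_0,V_1,\dots)$.

**Assumption 1** (Distinguishable candidates). Almost surely, a candidate that is ever selected shares its feature with no other candidate.

**Assumption 2** (Stationary replay). Conditional on $\mathcal G$, the sequence $(W_j)_{j\ge0}$ is stationary.

Assumption 1 can be enforced by appending a content identifier to the feature. Assumption 2 requires the live call to be part of the same stationary stream as the replays. It imposes no mixing, Markov or ergodicity condition.

In the *independent submodel*, the $W_j$ are iid given $\mathcal G$, with probabilities determined by the covariates and candidates. For $K=2$ this is the model of Anonymous (2026).

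## 3 Identification and Bounds under Non-overlap

### 3.1 Identification among visible candidates

In this section the analyst knows the law of $(Y,\mathbf V)$. Call a candidate *visible* if it occurs in the stream and *hidden* otherwise. Let $A=\{u_1,\dots,u_S\}$ be the set of visible features, listed in a fixed Borel order. Write $y(u)$ for the outcome attached to $u\in A$.

Let $\mathcal I$ be the $\sigma$-field of shift-invariant events of $\mathbf V$. It records the long-run behavior of the stream, including $A$. Define

$$e_s=e(u_s)=\mathbb P(V_0=u_s\mid\mathcal I),\qquad P_s=\operatorname{Law}(Y\mid\mathcal I,\,V_0=u_s).$$

Let $\mu_s$ be the mean of $P_s$, and let $q_s$ be its *decreasing* quantile function. Appendix B shows that $e_s>0$ and that $P_s$ is also the law of $y(u_s)$ given $\mathcal I$. The visible parts of the numerator and denominator of (1) are therefore identified:

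$$a=\mathbb E\sum_{s,r}e_s h(u_s,u_r)(\mu_s-\mu_r),\qquad d=\mathbb E\sum_{s,r}e_s h(u_s,u_r).$$

As in the earlier theorem, we assume $d>0$ whenever endpoints are discussed.

### 3.2 Sharp partial identification bound

A hidden candidate has a single feature, so its comparisons with different visible candidates cannot be chosen separately. The feasible comparison patterns are

$$\mathcal H=\{(h(u_1,u),\dots,h(u_S,u)):u\in\mathcal V\setminus A\}\subseteq\{0,1\}^S.$$

For $t\in[-1,1]$, set $\Psi(t)=0$ if $S=K$. Otherwise set

$$\Psi(t)=\max_{\lambda\in\operatorname{conv}\mathcal H}\ \sum_{s=1}^S e_s\int_0^{\lambda_s}\{q_s(r)-t\}\,dr.$$

Define

$$F(t)=a-td+\mathbb E[(K-S)\Psi(t)].\tag{2}$$

Replacing every outcome $y$ by $1-y$ changes the sign of $\tau$. Throughout, each lower endpoint is therefore defined by *reflection*: it is minus the corresponding upper endpoint computed from $1-Y$.

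**Theorem 1** (Sharp C-TACE bound). *Under Assumptions 1–2, $F$ has a unique root $U\in[-1,1]$. Let $L$ be the reflected endpoint. The set of values of $\tau$ compatible with the law of $(Y,\mathbf V)$ is exactly $[L,U]$. The same statement holds within the independent submodel.*

For $h(v,v')=\mathbf 1(v>v')$ on $\mathbb R$ and $u_1<\dots<u_S$, the constraint on $\lambda$ is $0\le\lambda_1\le\dots\le\lambda_S\le1$.

A simpler bound lets the hidden feature vary with the observed record. Put

$$g^\circ(t)=\max_{u\ne V_0}h(V_0,u)(Y-t),\qquad F^\circ(t)=a-td+\mathbb E[(K-S)g^\circ(t)].\tag{3}$$

The root $U^\circ$ of $F^\circ$ and its reflection $L^\circ$ form the *record-wise bound*. It contains $[L,U]$. The two coincide if $K=2$, and both equal $\{\tau\}$ if $S=K$ almost surely.

For $K=2$ and $h(v,v')=\mathbf 1(v>v')$ on $\mathbb R$, we have $g^\circ(t)=(Y-t)_+$. Then $[L,U]$ is the interval $[L(0),U(0)]$ of Anonymous (2026), the narrowest in that paper.

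## 4 Replay-Aware Estimation and Inference

### 4.1 Exact bounds from a stopped stream

Our rule waits for the observed feature to return, and then for every feature met on the way to return.

**Algorithm 1** (Return rule).

1. Replay until time $R=\min\{j\ge1:V_j=V_0\}$. Let $D=\{V_1,\dots,V_{R-1}\}$.
2. For $u\in D$, let $R_u=\min\{j>R:V_j=u\}$. Stop at $T=\max_{u\in D}R_u$, or at $T=1$ if $D$ is empty.
3. For $u\in D$, record
$$C_u=\#\{0<j<R:V_j=u\},\qquad J_u=\{R\le j<R_u:V_j=V_0\},\qquad N_u=|J_u|.$$

The associated score is

$$\phi^\circ(t)=(K-1)g^\circ(t)-\sum_{u\in D}\Big[C_u\,h(u,V_0)Y+N_u\{g^\circ(t)-h(V_0,u)(Y-t)\}\Big].\tag{4}$$

**Theorem 2** (Exact replay identity). *Under Assumptions 1–2, the following hold.*

1. *$\mathbb E(T\mid S)\le S(S+1)/2$, with equality when $S\le2$.*
2. *$\mathbb E\phi^\circ(t)=F^\circ(t)$ for all $t$. Hence the record $(Y,V_0,\dots,V_T)$ identifies $[L^\circ,U^\circ]$. For $K=2$, its identified set for $\tau$ is exactly $[L,U]$.*
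3. *In the independent submodel, the shorter record $(Y,V_0,\dots,V_R)$ determines the law of $(Y,\mathbf V)$. Its identified set is $[L,U]$ for every $K$, and $\mathbb E(R\mid S)=S$.*

For two candidates the rule is easy to state. If the first replay repeats the observed feature, stop. Otherwise record the lengths $C$ and $N$ of the next two runs. With $h(v,v')=\mathbf 1(v>v')$ on $\mathbb R$,

$$\phi^\circ(t)=(Y-t)_+-\mathbf 1(V_1<V_0)\,N(t-Y)_+-\mathbf 1(V_1>V_0)\{CY+N(Y-t)_+\}.$$

A rare alternative is seldom found on the first replay. When it is found, the following run is long, and its length compensates exactly.

For $K\ge3$ and dependent replays, a finite window of extra calls closes the remaining gap to any accuracy. A *design* $\delta=(k,m,z)$ consists of integers $k\ge0$ and $m\ge1$ and a Borel map $z:\mathcal V^{k+1}\to[-2,2]$. Put $w=k+m-1$, $z_j=z(V_j,\dots,V_{j+k})$ and $B_j=\{V_j,\dots,V_{j+w}\}$. Define

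$$c_j(u)=h(V_j,u)\{y(V_j)-t-z_j\}+\frac1m\sum_{l=j}^{j+m-1}h(V_l,u)z_l,\qquad g_j=\max_{u\in\mathcal V\setminus B_j}c_j(u),$$

where an empty maximum is zero. The score is

$$\phi_\delta(t)=\sum_{u\in B_0}c_0(u)+(K-|B_0|)g_0-\sum_{u\in D}\Big[C_u\,h(u,V_0)Y+\sum_{j\in J_u}\mathbf 1(u\notin B_j)\{g_j-c_j(u)\}\Big].\tag{5}$$

It is computable from $T+w$ replays, because $y(V_j)=Y$ for $j\in J_u$. The *basic design* $(0,1,0)$ gives (4).

**Proposition 3** (Window bounds). *The function $F_\delta(t)=\mathbb E\phi_\delta(t)$ equals $a-td+\mathbb E[(K-S)g_0]$. The endpoint $U_\delta=\max\{t\in[-1,1]:F_\delta(t)\ge0\}$ satisfies $U_\delta\ge U$. There is a countable family of designs, not depending on the law, over which $\inf_\delta U_\delta=U$.*

### 4.2 Confidence coverage and asymptotic distribution

The scores can have infinite variance. However, $|c_j(u)|\le6$ and every bracket in (5) is nonnegative, so $\phi_\delta\le6K$. This one-sided bound suffices for inference. With $\beta_r=2^{-r}/(6K)$, define

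$$M_n(t)=\sum_{r\ge1}\frac1{r(r+1)}\prod_{i=1}^n\{1-\beta_r\phi_{\delta,i}(t)\},\qquad \widehat U_n=\sup\{t\in[-1,1]:M_n(t)<2/\alpha\},$$

with $\sup\emptyset=-1$. Obtain $\widehat L_n$ by reflection, and write $\Phi=1+\sum_{u\in D}(C_u+N_u)$.

**Theorem 4** (Endpoint inference). *Suppose Assumptions 1–2 hold, and let $\alpha\in(0,1)$.*

1. *For each fixed design,*
$$\mathbb P\{[L_\delta,U_\delta]\subseteq[\widehat L_n,\widehat U_n]\text{ for all }n\}\ge1-\alpha,$$
*and $(\widehat L_n,\widehat U_n)\to(L_\delta,U_\delta)$ almost surely. For $K=2$ and the basic design, the limit is $(L,U)$.*
2. *For every $K$ and $\varepsilon>0$, there is one procedure with the following properties under every law with $d>0$. It uses at most $K(K+1)/2+\varepsilon$ expected replays per unit. Its intervals contain $[L,U]$ for all $n$ with probability at least $1-\alpha$. Their endpoints converge almost surely to $L$ and $U$.*
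3. *Suppose that $\mathbb E\Phi^2<\infty$, that $-1<L^\circ\le U^\circ<1$, and that $\mathbb P(Y\in\{U^\circ,1+L^\circ\})=0$. Let $\widetilde U_n$ be a root of $\sum_i\phi_i^\circ(t)$; one exists with probability tending to one. Then*
$$\sqrt n(\widetilde U_n-U^\circ)=\frac1{|(F^\circ)'(U^\circ)|\sqrt n}\sum_{i=1}^n\phi^\circ_i(U^\circ)+o_p(1).$$
*The reflected expansion holds for the lower endpoint, so the two are jointly asymptotically normal.*

In the independent submodel, $\mathbb E[1/\min_s e_s]<\infty$ implies $\mathbb E\Phi^2<\infty$. For $K=2$, this holds under the propensity tail condition of Anonymous (2026) with any exponent $\kappa>1$. Part 3 then gives root-$n$ estimation of the sharp endpoints themselves.

## 5 Optimal Replay Budget

### 5.1 The exact worst-case count

In this section $\mathcal V=\mathbb R$ and $h(v,v')=\mathbf 1(v>v')$. A *nonrandomized feature-based rule* is a stopping time $T'\ge1$ of $\mathbf V$, with record $(Y,V_0,\dots,V_{T'})$.

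Call such a rule *adequate* if $\tau(P')\le U^\circ(P)$ whenever two laws $P,P'$ in the model give the same record distribution and $d(P)>0$. This asks only that the record support the record-wise upper bound. The return rule is adequate, and so is any rule whose identified set is always $[L,U]$.

**Theorem 5** (Replay lower bound). *Let $T'$ be adequate and have finite mean on every stationary stream with at most $K$ features. For each $S\le K$ and $\varepsilon>0$, some stationary stream with exactly $S$ visible features has*

$$\mathbb ET'\ge S(S+1)/2-\varepsilon.$$

*Hence the smallest worst-case expected cost of an adequate rule is exactly $K(K+1)/2$, and the return rule attains it.*

The lower bound concerns identification, so it applies however the record is analyzed. For two candidates, three replays are necessary and sufficient in this sense.

### 5.2 The price of randomization

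A randomized rule can spend less, for example by replaying only a subsample. The next result quantifies the price in variance.

**Proposition 6** (Cost and second moment). *Let $K=2$ and $t\in[0,1)$. Suppose a possibly randomized rule has a score $\phi$ with mean $F(t)$ throughout the independent submodel. On the constant streams with feature $0$ or $1$ and $Y=1$, suppose it uses at most $c$ expected replays and has $\mathbb E\phi^2\le\sigma^2$. Consider a unit with features $0$ and $1$, both outcomes equal to $1$, and selection probability $p\in(0,1)$ for feature $1$. For this unit,*

$$\mathbb E\phi^2\ge\frac{(1-t)^2}{4c\,p(1-p)}-\sigma^2.$$

By (10) in Appendix D, the return rule has second moment $O(1/\{p(1-p)\})$. Its dependence on $p$ therefore cannot be improved by an unbiased score at bounded cost.

## 6 Examples

All comparisons below are population calculations. We report no simulations.

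**Two candidates.** Anonymous (2026, Tables 1 and 5) reports population widths for a semi-synthetic KuaiRec design. By Theorem 2, the return rule attains the sharp widths listed there.

| Deterministic share $\rho$ | Earlier bound, 20 replays | Return rule | Expected replays |
|---|---|---|---|
| 0 | 0.229 | 0 | 3.0 |
| 0.1 | 0.288 | 0.184 | 2.8 |
| 0.2 | 0.380 | 0.345 | 2.6 |
| 0.4 | 0.630 | 0.623 | 2.2 |

These widths exclude sampling error, which can be larger under the return rule.

**Dependent replays.** Let the features repeat the cycle $1,1,0,0$ from a uniform phase, and let all outcomes be $1$, so that $\tau=0$. Apply the earlier untrimmed score with two replays, outside its independence assumption. Every record is retained, and the four phases have outcome scores $1,1,-\frac12,-2$. The retained target mass is $\frac12$, so the bound is the single point $-\frac14$. The return rule gives the single point $0$.

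**Many candidates.** Let $h(v,v')=\mathbf 1(v-v'=1)$ on $\mathbb R$ and $K=2r+1$. Let the stream be iid uniform on $\{3i,3i+1:1\le i\le r\}$, with all visible outcomes $\frac12$. Then $a=0$ and $d=\frac12$. The hidden candidate can match at most one visible feature, so $\Psi(t)=(\frac12-t)_+/(2r)$. The sharp interval is $[-\frac1{K+1},\frac1{K+1}]$, whereas the record-wise interval is $[-\frac13,\frac13]$.

## 7 Discussion

Sharp C-TACE bounds do not require two candidates, independent replays or a growing average replay count. The return rule achieves this by letting the count vary across units, so an individual unit can still require many calls.

Two questions remain open. Theorem 4(2) gives no rate of convergence to the sharp interval for $K\ge3$. Theorem 5 uses dependent streams, and it does not determine the best constant in the trade-off between cost and variance under independent replay.

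## A Related Work

**Bounds without overlap.** Worst-case bounds for bounded outcomes go back at least to Manski (1990). Susmann et al. (2026) apply them only where overlap fails. Lee & Weidner (2026) tighten them by pooling a limited number of independent assignments. In these papers, membership of the target population is observed. The C-TACE is due to Athey et al. (2026). The hidden-feature problem and the description of its endpoints as roots are due to Anonymous (2026), who lists multiple treatments as future work.

**Couplings and dual bounds.** The program defining $\Psi$ maximizes an expected maximum over couplings with given marginals. Its primal and dual forms are known from project networks and persistency models (Meilijson & Nádas, 1979; Natarajan et al., 2009). Our contribution is the reduction of the C-TACE to this program and its implementation from finite windows. The idea that every choice of dual variable yields valid causal inference appears in Ji et al. (2023).

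**Waiting times as weights.** Inverse sampling is classical (Haldane, 1945), and Athey et al. (2026) use it with replays. Geometric resampling in bandits also exploits the fact that long waits are rarely triggered (Neu & Bartók, 2013). Randomized truncation is another way to remove limiting bias at finite cost (Rhee & Glynn, 2015). The first stage of our rule rests on Kac (1947), and our proofs use the mass-transport principle (Lyons & Peres, 2016). We know of no earlier version of the second stage or of the optimal count $K(K+1)/2$.

**Inference with unbounded weights.** The statistic $M_n$ and its reflection follow the betting approach to off-policy evaluation (Karampatziakis et al., 2021; Waudby-Smith et al., 2022). What is specific to our problem is a replay score that is unbiased and bounded on the required side.

## B Proofs of Identification and Sharpness

**Conventions.** Given $\mathcal G$, extend the assignments to a two-sided stationary sequence. Let $\theta$ be the shift, which leaves $\mathcal G$ fixed. By Poincaré recurrence, almost surely every feature that occurs does so infinitely often in both directions. Thus $A$ is $\mathcal I$-measurable up to null sets. On the invariant event $\{s\le S,\ e_s=0\}$, the feature $u_s$ almost surely never occurs, so this event is null. Write $\mathcal F=\sigma(\mathcal G,\mathcal I)$; its events are shift-invariant.

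All $\sigma$-fields are completed. For each of the finitely many patterns $\eta$, the set of visible tuples with $\eta\in\mathcal H$ is analytic. The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) gives a universally measurable choice of a feature realizing $\eta$. All other selections below optimize a continuous function over a compact set and can be made measurably.

**Conditional independence.** Take bounded $f(\mathcal G)$ and $g(\mathbf V)$, and an event $E\in\mathcal I$. Stationarity and the ergodic theorem give

$$\mathbb E[f\mathbf 1_E\,g]=\mathbb E\Big[f\mathbf 1_E\,\frac1m\sum_{j=0}^{m-1}g\circ\theta^j\Big]\longrightarrow\mathbb E[f\mathbf 1_E\,\mathbb E(g\mid\mathcal I)].$$

Hence $\mathcal G$ and $\mathbf V$ are independent given $\mathcal I$. This has three consequences:

- $\mathbb P(V_0=u_s\mid\mathcal F)=e_s$;
- $y(u_s)$ has law $P_s$ given $\mathcal I$;
- on $\{V_0=u_s\}$, the law of $Y$ given $\mathbf V$ is $P_s$.

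In particular,

$$\mathbb E\sum_{u\in A}h(V_0,u)\{Y-y(u)-t\}=a-td.\tag{6}$$

**Proof of Theorem 1.** *Existence of the root.* The function $\Psi$ is nonincreasing and 1-Lipschitz. So $F$ is continuous and falls by at least $d(t_2-t_1)$ between $t_1<t_2$. Since $|a|\le d$ and $\Psi(-1)\ge0\ge\Psi(1)$, we have $F(-1)\ge0\ge F(1)$. There is exactly one root.

*Validity.* Let $G(t)=\mathbb E\sum_b h(V_0,v_b)(Y-y_b-t)$, whose unique root is $\tau$. Its visible part is (6). A hidden candidate has $y_b\ge0$ and $v_b\notin A$. Given $\mathcal F$, its contribution is therefore at most

$$\max_{\eta\in\mathcal H}\sum_s e_s\eta_s\{y(u_s)-t\}.$$

Let $\eta^*$ attain this maximum, and put $\lambda=\mathbb E(\eta^*\mid\mathcal I)\in\operatorname{conv}\mathcal H$. Among events of probability $\lambda_s$, an upper tail maximizes the integral of a random variable. Thus

$$\mathbb E[\eta^*_s\{y(u_s)-t\}\mid\mathcal I]\le\int_0^{\lambda_s}\{q_s(r)-t\}\,dr.$$

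The number $K-S$ of hidden candidates is $\mathcal I$-measurable, so $G\le F$. Hence $F(\tau)\ge0$ and $\tau\le U$.

*Attainment.* Draw $\mathbf V$ from its given law. On $\{S<K\}$, choose an $\mathcal I$-measurable distribution on $\mathcal H$ whose mean $\lambda$ attains $\Psi(U)$, and draw $\eta$ from it. On $\{S=K\}$, put $\eta=\lambda=0$.

For each $s$, draw $\xi_s$ uniformly from $(0,\lambda_s)$ if $\eta_s=1$ and from $(\lambda_s,1)$ otherwise. Define a new state $\mathcal G'$ as follows. Candidate $s\le S$ has feature $u_s$ and outcome $q_s(\xi_s)$. Every other candidate has outcome $0$ and a feature outside $A$ realizing $\eta$. The covariate is $(e_1,\dots,e_S)$. Set $W_j=s$ when $V_j=u_s$.

Assumption 1 holds by construction. The law of $\mathcal G'$ given $\mathbf V$ is $\mathcal I$-measurable, so for bounded $f$ and $g$,

$$\mathbb E[f(\mathcal G')g(\theta\mathbf V)]=\mathbb E[\mathbb E(f\mid\mathcal I)\,g(\theta\mathbf V)]=\mathbb E[\mathbb E(f\mid\mathcal I)\,g(\mathbf V)]=\mathbb E[f(\mathcal G')g(\mathbf V)].$$

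This is Assumption 2.

Given $\mathbf V$, each $\xi_s$ is uniform on $(0,1)$. So $q_s(\xi_s)$ has law $P_s$, and the law of $(Y,\mathbf V)$ is unchanged. Given $\mathcal I$, each hidden candidate contributes

$$\sum_s e_s\,\mathbb E[\eta_s\{q_s(\xi_s)-U\}\mid\mathcal I]=\Psi(U)$$

to $G(U)$. The new law therefore has $G(U)=F(U)=0$, that is, $\tau=U$.

Reflection gives validity and attainment of $L$. Mixtures of the two attaining laws satisfy both assumptions and have the same observed law. Along these mixtures $\tau$ is continuous, because its denominator is at least $d$. Every point of $[L,U]$ is thus attained.

If the original law is in the independent submodel, then $\mathbf V$ is iid with probabilities $(e_s)$ given $\mathcal I$. The same holds given $\mathcal G'$, and $(e_s)$ is the covariate. The constructed laws then lie in the submodel. ∎

**The record-wise bound.** The root $U^\circ$ exists and is unique by the same argument as for $U$. On $\{S<K\}$, consider $h(u_s,\cdot)$ on $\mathcal V\setminus\{u_s\}$. If it is constant, then $\lambda_s$ equals that constant, and $\int_0^{\lambda_s}(q_s-t)$ is the $P_s$-mean of $g^\circ$. Otherwise $g^\circ=(Y-t)_+$ on $\{V_0=u_s\}$, and its mean is the maximum of that integral over $\lambda_s\in[0,1]$. Hence $F\le F^\circ$.

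If $K=2$, then $S<K$ means $S=1$. In the nonconstant case $\operatorname{conv}\mathcal H=[0,1]$, so $F=F^\circ$.

## C Replay Identities

**Mass transport.** Suppose $\Gamma(i,j)\ge0$ satisfies $\Gamma(i+1,j+1)=\Gamma(i,j)\circ\theta$. Stationarity gives $\mathbb E[\Gamma(0,j)\mid\mathcal F]=\mathbb E[\Gamma(-j,0)\mid\mathcal F]$. Summing over $j$,

$$\mathbb E\Big[\sum_j\Gamma(0,j)\,\Big|\,\mathcal F\Big]=\mathbb E\Big[\sum_i\Gamma(i,0)\,\Big|\,\mathcal F\Big].$$

Fix distinct visible features $v=u_s$ and $u=u_r$, and imagine starting Algorithm 1 at each time $i\in\mathbb Z$.

*First stage.* The intervals from one occurrence of $v$ up to, but excluding, the next partition $\mathbb Z$. Let each occurrence of $v$ send unit mass to every time in its interval, or only to the times showing $u$. Mass transport gives

$$\mathbb E[\mathbf 1(V_0=v)R\mid\mathcal F]=1,\qquad\mathbb E[\mathbf 1(V_0=v,\,u\in D)\,C_u\mid\mathcal F]=e(u).\tag{7}$$

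*Second stage.* Ignore all features except $v$ and $u$. What remains alternates between runs of $v$ and runs of $u$. A start at $v$ has $u\in D$ exactly when it is the last element of a $v$-run. Its interval $[R,R_u)$ then begins at the first element of the next $v$-run and ends just before the following $u$-run.

These intervals contain each occurrence of $v$ exactly once. Let each such start send mass $f_j(u)$ to each $j$ in its set $J_u$, where $f_j(u)=f_0(u)\circ\theta^j\ge0$. Mass transport, summed over $v$ and $u$, gives

$$\mathbb E\Big[\sum_{u\in D}\sum_{j\in J_u}f_j(u)\,\Big|\,\mathcal F\Big]=\mathbb E\Big[\sum_{u\in A\setminus\{V_0\}}f_0(u)\,\Big|\,\mathcal F\Big].\tag{8}$$

Moreover, the intervals for the ordered pair $(v,u)$ and those for $(u,v)$ together partition $\mathbb Z$. Therefore

$$\mathbb E[\mathbf 1(V_0=v,\,u\in D)(R_u-R)+\mathbf 1(V_0=u,\,v\in D)(R_v-R)\mid\mathcal F]=1.\tag{9}$$

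By (7) and (8), $\mathbb E(\Phi\mid\mathcal F)=2S-1$. Also $\sup_t|\phi_\delta(t)|\le6K\Phi$, so all scores have an integrable envelope.

**Mean of the score.** Apply (8) with $f_j(u)=\mathbf 1(u\notin B_j)\{g_j-c_j(u)\}$, and apply (7) to the terms containing $C_u$. Since $V_0\in B_0\subseteq A$,

$$\mathbb E[\phi_\delta(t)\mid\mathcal F]=\sum_{u\in A}\mathbb E[c_0(u)\mid\mathcal F]+(K-S)\,\mathbb E[g_0\mid\mathcal F]-\sum_{u,v\in A}e(u)h(u,v)y(v).$$

For any $\mathcal F$-measurable feature $u$, the terms of $c_0(u)$ involving $z$ have conditional mean zero by stationarity. Hence

$$\mathbb E[c_0(u)\mid\mathcal F]=\mathbb E[h(V_0,u)(Y-t)\mid\mathcal F].\tag{$*$}$$

Together with (6), this gives $F_\delta(t)=a-td+\mathbb E[(K-S)g_0]$.

**Proof of Theorem 2.** For part 1, $T\le R+\sum_{u\in D}(R_u-R)$, with equality if $S\le2$. By (7), $R$ has conditional mean $S$. By (9), the sum has conditional mean $\binom S2$. These add to $S(S+1)/2$.

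For part 2, the basic design gives $\mathbb E\phi^\circ=F^\circ$. Any law with the same record distribution thus has the same $F^\circ$, and its effect lies in $[L^\circ,U^\circ]$. The laws constructed for Theorem 1 have the same record distribution and attain all of $[L,U]$. For $K=2$ the two intervals agree.

For part 3, take a bounded $f$ and Borel sets $E_1,\dots,E_k$. In $\mathbb E[f(Y,V_0)\prod_{j=1}^k\mathbf 1(V_j\in E_j)]$, substitute

$$\mathbf 1(V_j\in E_j)=\mathbf 1(V_0\in E_j)+\mathbf 1(V_j\ne V_0)\{\mathbf 1(V_j\in E_j)-\mathbf 1(V_0\in E_j)\}$$

and expand the product. The replays are exchangeable given $(Y,V_0)$. After relabeling, each term has the form $\mathbb E[\tilde f(Y,V_0,\dots,V_r)\mathbf 1(R>r)]$ for some $r\le k$. Each such term is determined by the law of $(Y,V_0,\dots,V_R)$. So is the law of $(Y,\mathbf V)$, and Theorem 1 applies. ∎

**Proof of Proposition 3.** The formula for $F_\delta$ was proved above. It shows that $F_\delta$ is continuous and decreases at rate at least $d$.

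A hidden feature $v_b$ lies outside $B_0$, so $c_0(v_b)\le g_0$. By $(*)$ and $y_b\ge0$, we get $G\le F_\delta$. Applying this under the law that attains $\tau=U$ gives $F_\delta(U)\ge0$. Hence

$$U\le U_\delta\le U+F_\delta(U)/d.$$

It remains to make $F_\delta(U)$ small. Fix $t=U$. For $\lambda_s\in[0,1]$,

$$\int_0^{\lambda_s}\{q_s(r)-t\}\,dr=\min_{\zeta_s\in[-2,2]}\Big\{\lambda_s\zeta_s+\int(y-t-\zeta_s)_+\,dP_s(y)\Big\},$$

with the minimum at the upper $\lambda_s$-quantile of $y-t$. The expression in braces is continuous, linear in $\lambda_s$ and convex in $\zeta_s$. The minimax theorem on compact convex sets gives an $\mathcal I$-measurable $\zeta\in[-2,2]^S$ such that, on $\{S<K\}$,

$$\Psi(t)=\sum_s e_s\int(y-t-\zeta_s)_+\,dP_s(y)+\max_{\eta\in\mathcal H}\sum_s e_s\eta_s\zeta_s.$$

Take $\zeta=0$ on $\{S=K\}$, and set $Z_j=\zeta_s$ when $V_j=u_s$. On $\{S<K\}$, every design satisfies

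$$g_0\le(Y-t-Z_0)_++\max_{u\notin B_0}\frac1m\sum_{l=0}^{m-1}h(V_l,u)Z_l+|z_0-Z_0|+\frac1m\sum_{l=0}^{m-1}|z_l-Z_l|.$$

Let $m\to\infty$ with $k$ and $z$ fixed. Eventually $B_0=A$, and the empirical feature frequencies converge to $(e_s)$. The second term thus converges boundedly to $\max_{\eta\in\mathcal H}\sum_s e_s\eta_s\zeta_s$. Since $F(U)=0$,

$$\limsup_{m\to\infty}F_\delta(U)\le2K\,\mathbb E|z_0-Z_0|.$$

By martingale convergence, $\mathbb E(Z_0\mid V_0,\dots,V_k)\to Z_0$ in $L^1$. For each $k$, fix a countable algebra generating the Borel sets of $\mathcal V^{k+1}$. Under every law, its simple functions with values in $\mathbb Q\cap[-2,2]$ are $L^1$-dense among $[-2,2]$-valued functions. These functions, over all $k$ and $m$, form the required family. ∎

## D Estimation and Coverage

**Proof of Theorem 4, part 1.** Every factor in $M_n(t)$ is at least $\frac12$ and has mean $1-\beta_rF_\delta(t)$. For $t\le U_\delta$, the process $M_n(t)$ is thus a nonnegative supermartingale starting at one. Ville's inequality gives

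$$\mathbb P\{M_n(U_\delta)\ge2/\alpha\text{ for some }n\}\le\alpha/2.$$

Outside this event, $\widehat U_n\ge U_\delta$ for all $n$. Reflection and a union bound prove coverage.

If $t<U_\delta$, then $F_\delta(t)>0$ and $\mathbb EM_n(t)\to0$. The supermartingale therefore converges to zero almost surely. Using rational $t$ gives $\liminf\widehat U_n\ge U_\delta$.

For the reverse inequality, use $|\log(1-x)+x|\le\min(x^2,|x|)$ for $x\le\frac12$. With $\bar\Phi=6K\Phi$, dominated convergence gives

$$\sup_t\big|\beta_r^{-1}\,\mathbb E\log\{1-\beta_r\phi_\delta(t)\}+F_\delta(t)\big|\le\mathbb E\min(\beta_r\bar\Phi^2,\bar\Phi)\longrightarrow0\quad(r\to\infty).$$

Fix $\gamma>0$. On $[U_\delta+\gamma,1]$, if this set is nonempty, $F_\delta\le-d\gamma$. For some $r$, the expected log factor is then at least $\beta_rd\gamma/2$ throughout this set.

A class of functions that is continuous in a compact parameter and has an integrable envelope obeys the uniform strong law (van der Vaart, 1998, Example 19.8). So the $r$th product diverges uniformly on $[U_\delta+\gamma,1]$, almost surely. This gives $\limsup\widehat U_n\le U_\delta+\gamma$.

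**Part 2.** List the designs of Proposition 3 as $\delta_1,\delta_2,\dots$, with the basic design first, and let $w_j$ be their window lengths. Since $w_1=0$, there are probabilities $p_j>0$ with $\sum_jp_jw_j\le\varepsilon$. Assign each unit independently to design $j$ with probability $p_j$. This gives the stated cost.

Apply part 1 to the units of design $j$ at level $\alpha2^{-j}$, and intersect the intervals. A union bound gives coverage. Every design receives infinitely many units, so the upper endpoint has limit superior at most $\inf_jU_{\delta_j}=U$.

By the Borel–Cantelli lemma, almost surely all but finitely many designs cover $[L,U]$ at all times. The upper endpoints of the remaining designs converge to limits that are at least $U$. So the limit inferior is at least $U$. Reflection handles $L$.

**Part 3.** Since $F^\circ(-1)>0>F^\circ(1)$, the uniform strong law shows that sample roots eventually exist and are consistent.

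The score $\phi^\circ$ is Lipschitz in $t$, and both the score and its Lipschitz constant are bounded by a multiple of $\Phi\in L^2$. For each record, $g^\circ(t)$ is one of $0$, $Y-t$ and $(Y-t)_+$. As $\mathbb P(Y=U^\circ)=0$, the function $F^\circ$ is differentiable at $U^\circ$, with derivative at most $-d$.

Theorem 5.21 of van der Vaart (1998) states that a consistent root of a square-integrable, $L^2$-Lipschitz score has the claimed linear expansion, provided the mean score has a nonzero derivative at its zero. We have checked these conditions. Reflection and the bivariate central limit theorem finish the proof. ∎

**Second moments under independent replay.** Condition on $\mathcal F$ and $V_0=v$. The event $u\in D$ has probability $\pi=e(u)/\{e(u)+e(v)\}$. On this event, $N_u$ is geometric on $\{1,2,\dots\}$ with success probability $\pi$. The count $C_u$, set to zero when $u\notin D$, is geometric on $\{0,1,\dots\}$ with mean $e(u)/e(v)$. Hence

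$$\mathbb E[\mathbf 1(V_0=v,\,u\in D)(N_u^2+C_u^2)\mid\mathcal F]=e(v)+e(u)+\frac{2e(v)^2}{e(u)}+\frac{2e(u)^2}{e(v)}.\tag{10}$$

By Cauchy–Schwarz, $\mathbb E(\Phi^2\mid\mathcal F)$ is at most a constant depending on $K$ times $1/\min_se_s$.

## E Proofs of the Replay Lower Bounds

**Proof of Theorem 5.** A finite word $\omega$ of real features defines a stationary stream by periodic repetition from a uniform starting position. Let $c(\omega)$ be the mean of $T'$ on this stream. A one-letter word has $c(\omega)\ge1$.

Suppose $\omega$ has length $\ell$ and uses $S<K$ features. Take a new feature $x$ below all of them. Let $\omega_k=\omega^kx$, of length $n_k=k\ell+1$. We show that

$$\liminf_{k\to\infty}c(\omega_k)\ge c(\omega)+S+1.\tag{11}$$

Induction on $S$ then proves the theorem, since $1+2+\dots+S=S(S+1)/2$.

Choose $k_0$ such that $T'\le k_0\ell$ from every starting position of $\omega$, and fix $k\ge k_0$.

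*Claim.* For each of the $S+1$ features $v$ in $\omega_k$, some starting position of $\omega_k$ showing $v$ has $T'\ge n_k$.

The claim implies (11). From the first $(k-k_0)\ell$ positions of $\omega_k$, the rule stops before seeing $x$ and behaves as it does on $\omega$. The $S+1$ positions in the claim are not among these, since $n_k>k_0\ell$. Therefore

$$n_k\,c(\omega_k)\ge(k-k_0)\ell\,c(\omega)+(S+1)n_k.$$

To prove the claim, suppose it fails for $v$. We build two laws that contradict adequacy.

*Step 1: an identity between records.* Consider the starting positions of $\omega_{k+1}=\omega\,\omega_k$. The first $\ell$ produce the same feature records as the positions of $\omega$, because $k\ge k_0$. Each remaining position corresponds to a position of $\omega_k$, and the two streams agree at times $0,\dots,n_k-1$. If that position shows $v$, the rule stops within this range. Thus, as multisets of feature records from positions showing $v$,

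$$\operatorname{Rec}_v(\omega_{k+1})=\operatorname{Rec}_v(\omega_k)+\operatorname{Rec}_v(\omega).\tag{12}$$

*Step 2: two populations.* Define outcome maps $y$ and $y'$ on the $S+1$ features. Both equal $1$ above $v$ and $0$ below $v$. If $v\ne x$, set $y(v)=0$ and $y'(v)=1$. If $v=x$, set $y(v)=1$ and $y'(v)=0$. Both maps are binary and nondecreasing.

For a word $\xi$ and either map, form a state whose visible features are the letters of $\xi$, with outcomes given by the map. Give the hidden candidates outcome $0$. Place their features strictly above those with outcome $0$ and strictly below those with outcome $1$. For $t\in(0,1)$, each hidden candidate then contributes exactly $(Y-t)_+$, so $G(t)=F^\circ(t)$ for this state.

Let $\nu(\xi,y)$ put unit mass on each starting position of $\xi$, with this state. Define

$$\nu_1=\nu(\omega_{k+1},y)+\nu(\omega_k,y')+\nu(\omega,y'),\qquad\nu_2=\nu(\omega_{k+1},y')+\nu(\omega_k,y)+\nu(\omega,y).$$

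These measures have the same total mass and induce the same measure on records. For starts showing $v$, this follows from (12). For all other starts, $y$ and $y'$ give the same observed outcome.

*Step 3: different effects.* By (3) and (6), $F^\circ$ is linear in the population measure. Its value on $\nu(\xi,y)$ is

$$f(\xi,y)=\sum_p\Big[\sum_{u\in A(\xi),\,u<\xi_p}\{y(\xi_p)-y(u)-t\}+(K-|A(\xi)|)\{y(\xi_p)-t\}_+\Big],$$

where $p$ ranges over the positions of $\xi$ and $A(\xi)$ is its set of letters. The word $\omega_{k+1}$ has one more copy of $\omega$ than $\omega_k$. In that copy, $x$ is visible and replaces one hidden candidate. Writing $\omega(p)$ for the $p$th letter of $\omega$,

$$\Delta(y):=f(\omega_k,y)+f(\omega,y)-f(\omega_{k+1},y)=\sum_{p=1}^{\ell}\big[\{t-y(\omega(p))\}_++y(x)\big].$$

Hence $F^\circ_{\nu_2}(t)-F^\circ_{\nu_1}(t)=\Delta(y)-\Delta(y')$. For $t\in(0,1)$, this difference is $\ell$ if $v=x$. Otherwise it is $t$ times the number of occurrences of $v$ in $\omega$. In both cases it is positive.

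Let $P_0$ select uniformly and independently among $K$ distinct features, with outcome $\frac12$ at the largest and $0$ elsewhere. Then $d(P_0)>0$ and $U^\circ(P_0)=\tau(P_0)\in(0,1)$. Mix $P_0$ with the normalized $\nu_1$ and $\nu_2$, using the same small positive weight, to obtain $P$ and $P'$.

The laws $P$ and $P'$ have the same record distribution. For a small enough weight, both record-wise upper endpoints lie in $(0,1)$. On that interval, $G_{P'}=F^\circ_{P'}>F^\circ_P$. So $\tau(P')=U^\circ(P')>U^\circ(P)$, contradicting adequacy. This proves the claim and the lower bound. Theorem 2 gives attainment. ∎

**Proof of Proposition 6.** The stated unit has $F(t)=-tp$. Compare it with a population whose stream is constantly $1$ with probability $p$ and constantly $0$ otherwise, with $Y=1$. That population has $F(t)=1-t$. Denote its score by $\phi^0$.

Couple the two experiments through $V_0$ and the rule's random seed. The records can differ only if a replay differs from $V_0$ among the calls made on the constant stream. By a union bound, this has probability at most $p\,c(1-p)+(1-p)\,cp=2cp(1-p)$. Cauchy–Schwarz gives

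$$(1-t)^2\le\{\mathbb E(\phi^0-\phi)\}^2\le2cp(1-p)\,\mathbb E(\phi^0-\phi)^2\le4cp(1-p)\{\mathbb E\phi^2+\sigma^2\}.$$

Rearranging proves the result. ∎
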